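\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title[A one-round proof of consensus]{Why social reinforcement learning reaches consensus on finite connected networks: a one-round proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the opinion model of Banisch and Olbrich, agents use Q-learning to choose between two opinions based on the approval of their neighbours. Meylahn and Meylahn proved that the model ends in permanent consensus with probability one, provided that the network is finite and connected, the learning and exploration rates lie in $(0,1)$, and the initial Q-values lie in $[-1,1]$. Their proof constructs a long sequence of interactions which converts the agents one by one. We prove the same theorem by examining a single round. Outside of consensus, one interaction can always raise the absolute value of the agents' total conviction by at least the learning rate. A bounded exponential of this quantity therefore at least doubles in expectation in each round before consensus, which forces consensus to arrive. The same calculation recovers the link between the batched model and the voter model.

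\medskip
\noindent
{\sc AMS Subject Classification (MSC2020).} Primary: 91D15 (Social learning); Secondary: 60J20 (Applications of Markov chains), 91A22 (Evolutionary games)
\end{abstract}

\maketitle

\section{Introduction}

The puzzle of how a community stays divided when its members only ever draw one another closer goes back to Abelson~\cite{Abelson1964}. Classical models of averaging~\cite{DeGroot1974} and of imitation~\cite{Clifford1973,Holley1975} typically end in agreement on finite connected networks. In contrast, Banisch and Olbrich~\cite{BO} observed long-lived polarisation in simulations of agents who learn their opinion from social feedback. Meylahn and Meylahn~\cite[Theorem~1]{MM} then showed that on a finite connected network this polarisation almost surely gives way to consensus. We abbreviate these two papers to BO and MM, and adopt MM's name for the model: asymmetric reinforcement learning for opinion dynamics (ARLOD).

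The proof of MM, which is the only one we know of, steers the process to consensus. An agent is made to address a disagreeing neighbour, first exploiting for many rounds and then exploring for many rounds. Both Q-value recursions are estimated to find how long this takes to reverse the agent's preference. The construction is repeated across the network, the probability of the whole sequence is bounded from below, and time is cut into blocks in each of which the sequence may occur. MM attribute this strategy to work on learning to trust~\cite{Trust}. A similar construction is used for the incremental voter model in~\cite[Proposition~2.1]{CaoGong}.

Another approach is to follow one number which summarises the population. For a related model with random actions, Leshem and Scaglione~\cite{Leshem} use a weighted sum of beliefs that is a martingale (see~\cite{Abrahamsson} for a critique of their argument and a complete proof of consensus). This relies on the expected action of an agent being linear in their belief. In the ARLOD model, a response depends only on which of two Q-values is larger.

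Our goal is to show that one number nevertheless suffices. We sum the convictions of the agents, where conviction is BO's term for the difference between an agent's two Q-values. Outside of consensus the absolute value of this sum can be raised by a fixed amount \emph{in one round}, whether or not anybody changes their opinion. A standard drift calculation~\cite{Foster1953,Hajek1982,Lengler}, which we carry out in full, then gives MM's theorem under their assumptions, together with a bound on the expected time to consensus. It also gives their second theorem, which relates a batched version of the model to the voter model. We use no result of MM in our proofs.

\section{Results}

We first describe the model and prove the consensus theorem. After that we treat the relationship to the voter model.

\subsection{Asymptotic behaviour}

\subsubsection{The ARLOD model}\label{sec:model}

Let $G$ be a connected graph whose vertices are the agents $1,\ldots,N$, with $2\leq N<\infty$. Fix a learning rate $\alpha\in(0,1)$ and an exploration rate $\epsilon\in(0,1)$. At time $t=0,1,\ldots$ agent $i$ has a Q-value $Q^i_o(t)$ for each opinion $o\in\{-1,1\}$. The initial Q-values are arbitrary, possibly random, elements of $[-1,1]$. The \emph{conviction} of agent $i$ is
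\[
  D_i(t)=Q^i_1(t)-Q^i_{-1}(t).
\]
The agent \emph{holds} the opinion $Y_t(i)\in\{-1,1\}$ given by the sign of $D_i(t)$. If $D_i(t)=0$, the tie may be broken by any rule. We write $\mathcal F_t$ for the history up to and including the Q-values and opinions at time $t$.

Round $t$ uses fresh random choices. A uniformly chosen agent $i$ addresses a uniformly chosen neighbour $j$. Agent $i$ expresses the opinion $o=Y_t(i)$ with probability $1-\epsilon$ and the opinion $o=-Y_t(i)$ otherwise. The reward is $1$ if $j$ holds $o$ and $-1$ if not, and the update is
\begin{equation}\label{eq:update}
  Q^i_o(t+1)=(1-\alpha)\,Q^i_o(t)+\alpha\, o\,Y_t(j).
\end{equation}
No other Q-value changes. Since \eqref{eq:update} is a convex combination, all Q-values remain in $[-1,1]$. Given $\mathcal F_t$, each choice of an agent $i$, a neighbour $j$ and an opinion $o$ has probability at least
\begin{equation}\label{eq:p}
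  p:=\frac{\min\{\epsilon,1-\epsilon\}}{N^2}.
\end{equation}

\begin{definition}[Consensus]
There is \emph{consensus on} $s\in\{-1,1\}$ at time $t$ if $sD_i(t)>0$, that is $Q^i_s(t)>Q^i_{-s}(t)$, for every agent $i$. The first time at which there is consensus on either opinion is denoted by $\tau$, with $\tau=\infty$ if there is no such time.
\end{definition}

\subsubsection{Asymptotic consensus}

Our first lemma contains all that we need to know about the update rule.

\begin{lemma}[Feedback pulls towards the responder]\label{lem:pull}
Suppose that in round $t$ agent $i$ addresses a neighbour who holds opinion $s$.
\begin{enumerate}
\item[(a)] Whichever opinion $i$ expresses, $sD_i$ does not decrease.
\item[(b)] If $sD_i(t)\leq 0$, then there is an opinion whose expression increases $sD_i$ by at least $\alpha$.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:pull}, writes $sD_i$ as a sum of two terms. The round moves one of them a fraction $\alpha$ of the way to $1$, and in case (b) they cannot both be positive.

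Next we pass from one agent to the population by means of the \emph{absolute total conviction}
\[
  M(t):=\Bigl|\sum_{i=1}^N D_i(t)\Bigr|\in[0,2N].
\]

\begin{lemma}[One round can raise the total conviction]\label{lem:raise}
On the event that there is no consensus at time $t$,
\[
  \mathbb P\bigl(M(t+1)\geq M(t)+\alpha \bigm| \mathcal F_t\bigr)\geq p.
\]
\end{lemma}

This is shown in Appendix~\ref{app:raise}. Connectedness supplies an edge on which Lemma~\ref{lem:pull}(b) pushes the sum in the direction in which it already leans. We can now prove the main theorem, whose first assertion is Theorem~1 of MM.

\begin{theorem}[Almost sure consensus]\label{thm:main}
Let $G$ be a finite connected graph on $N\geq2$ agents, let $\alpha,\epsilon\in(0,1)$, and let the initial Q-values lie in $[-1,1]$. Then
\[
  \mathbb P\bigl(\exists\, t_0<\infty,\ \exists\, s\in\{-1,1\}:\ Q^i_s(t)>Q^i_{-s}(t)\text{ for all } i \text{ and all } t\geq t_0\bigr)=1.
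\]
Moreover, $\mathbb E[\tau]\leq(2/p)^{2N/\alpha}$, with $p$ as in \eqref{eq:p}.
\end{theorem}

\begin{proof}
Put $W(t)=(2/p)^{M(t)/\alpha}$, so that $1\leq W(t)\leq(2/p)^{2N/\alpha}$. By Lemma~\ref{lem:raise} and the positivity of $W$, on the event $\{\tau>t\}\in\mathcal F_t$ we have
\begin{equation}\label{eq:drift}
  \mathbb E[W(t+1)\mid\mathcal F_t]\geq p\cdot\frac2p\,W(t)=2W(t)\geq W(t)+1.
\end{equation}
Summing over $t<T$ gives
\begin{equation}\label{eq:sum}
\begin{split}
  \sum_{t=0}^{T-1}\mathbb P(\tau>t)
  &\leq\sum_{t=0}^{T-1}\mathbb E\bigl[(W(t+1)-W(t))\mathbf 1_{\{\tau>t\}}\bigr]\\
  &=\mathbb E\bigl[W(\min\{\tau,T\})-W(0)\bigr]\leq(2/p)^{2N/\alpha}.
\end{split}
\end{equation}
Letting $T\to\infty$ yields the bound on $\mathbb E[\tau]$, so $\tau<\infty$ almost surely. Once there is consensus on $s$, every responder holds $s$. By Lemma~\ref{lem:pull}(a) no $sD_i$ decreases in the next round, so the consensus persists by induction.
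\end{proof}

\subsection{Relationship to voter model}

In a step of the discrete time voter model on $G$, a uniformly chosen agent copies the opinion of a uniformly chosen neighbour. In a step of MM's \emph{batched} ARLOD model, an agent $i$ and a neighbour $j$ are chosen in the same way. Agent $i$ then addresses $j$ in successive subrounds, expressing and updating as in \S\ref{sec:model}. The batch ends with the first subround after which $i$ holds the opinion of $j$. As in MM, ties are here resolved in favour of opinion $1$. Let $Y^b_t\in\{-1,1\}^N$ list the opinions held after $t$ batches. The following is Theorem~2 of MM.

\begin{theorem}[The batched model is a voter model]\label{thm:voter}
Under the assumptions of Theorem~\ref{thm:main}, every batch ends almost surely, and $(Y^b_t)_{t\geq0}$ has the law of the discrete time voter model on $G$ started from $Y^b_0$.
\end{theorem}

The proof is given in Appendix~\ref{app:voter}. It applies \eqref{eq:drift} and \eqref{eq:sum} to the conviction of a single agent.

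\section{Discussion}

We have derived almost sure consensus in the ARLOD model on finite connected networks from an estimate for one round. Two observations are shared with MM: honest responses preserve consensus, and a connected network outside of consensus has an edge on which progress is possible. The difference lies in what counts as progress. For MM it is the conversion of an agent, which can take many rounds and has to be scheduled. For us it is a gain of $\alpha$ in $M$, which is available at once. As a result there are no phases of exploitation and exploration, no recursions to solve, no switching time to estimate, no sequence of conversions, and no blocks of time.

The rules for selecting agents and opinions enter the proof of Theorem~\ref{thm:main} only through the lower bound \eqref{eq:p}. The theorem therefore holds, with the corresponding value of $p$, for any rules under which every triple $(i,j,o)$ with $i$ and $j$ adjacent has conditional probability at least some fixed $p>0$. An example is softmax exploration at a fixed positive temperature.

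A limitation is that the bound on $\mathbb E[\tau]$ ignores the structure of the network, and we do not claim that it is sharp. The blocks of MM also give a finite bound. For fixed $N$ and $\epsilon$, its logarithm is of order at least $\alpha^{-1}\log(1/\alpha)$ as $\alpha\to0$, whereas the logarithm of ours is of order $\alpha^{-1}$. Neither bound explains how community structure affects the lifetime of polarisation.

\section{Methods}

\subsection{The drift calculation}

The step from \eqref{eq:drift} to \eqref{eq:sum} is a classical argument, known as Foster's criterion~\cite{Foster1953} or as the additive drift theorem~\cite{HeYao2004}. We follow the telescoping proof presented in~\cite[Theorem~1]{Lengler}. Exponential potentials are also standard~\cite{Hajek1982}. Here the exponential spares us from computing the expected change of $M$: with base $2/p$, a single favourable outcome outweighs all of the others. What is particular to the present proof is the choice of $M$ and the uniform gain in Lemmas~\ref{lem:pull}(b) and~\ref{lem:raise}.

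\subsection{Random networks}

BO and MM simulate the model on random geometric graphs which are drawn before the dynamics start. Our results apply conditionally on any connected realisation, and the bound on $\mathbb E[\tau]$ depends on the realisation only through $N$.

\appendix

\section{Proof of Lemma~\ref{lem:pull}}\label{app:pull}

\begin{proof}
Write $sD_i(t)=x_1+x_{-1}$, where $x_o=s\,o\,Q^i_o(t)\leq1$. Multiplying \eqref{eq:update} by $s\,o$ shows that expressing $o$ replaces $x_o$ by $(1-\alpha)x_o+\alpha$, while $x_{-o}$ is unchanged. Thus $sD_i$ changes by $\alpha(1-x_o)\geq0$, which is (a). If $x_1+x_{-1}\leq0$, then $x_o\leq0$ for some $o$. For this $o$ we have $\alpha(1-x_o)\geq\alpha$, which is (b).
\end{proof}

\section{Proof of Lemma~\ref{lem:raise}}\label{app:raise}

\begin{proof}
Condition on $\mathcal F_t$. Some agent holds an opinion $s$ with $s\sum_kD_k(t)=M(t)$. Indeed, if the sum is non-zero then some conviction has the same sign as the sum, and otherwise any agent will do.

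We claim that some holder $j$ of $s$ has a neighbour $i$ with $sD_i(t)\leq0$. If not, every neighbour $i$ of a holder of $s$ has $sD_i(t)>0$, and so holds $s$ as well. Since $G$ is connected, everybody then holds $s$. Every agent has a neighbour, so $sD_i(t)>0$ for all $i$. This is consensus, which we excluded.

For these $i$ and $j$, let $o$ be the opinion given by Lemma~\ref{lem:pull}(b). With probability at least $p$, agent $i$ expresses $o$ to $j$ in round $t$. In that case only $D_i$ changes, and
\[
  M(t+1)\geq s\sum_kD_k(t+1)\geq s\sum_kD_k(t)+\alpha=M(t)+\alpha.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:voter}}\label{app:voter}

\begin{proof}
Condition on the history before a batch and on its pair $(i,j)$. Let $s$ be the opinion of $j$, which is constant during the batch, and let $b$ be the number of subrounds.

If $i$ already holds $s$, then by Lemma~\ref{lem:pull}(a) this is still so after one subround, and $b=1$. Otherwise $sD_i\leq0$ at the start of every subround of the batch. By Lemma~\ref{lem:pull}(b), each subround then raises $2+sD_i\in[0,4]$ by at least $\alpha$ with conditional probability at least $\min\{\epsilon,1-\epsilon\}\geq p$. Hence \eqref{eq:drift} and \eqref{eq:sum} apply with $2+sD_i$, $4$ and $b$ in place of $M$, $2N$ and $\tau$, and give $\mathbb E[b]\leq(2/p)^{4/\alpha}$.

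So every batch ends almost surely, and its only effect on the opinions is that $i$ adopts the opinion of $j$. The pair $(i,j)$ is independent of the past and is drawn as in the voter model. The two processes therefore have the same law.
\end{proof}

\end{document}
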